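\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}

\title{A Short Proof of the Stability Estimate for\\
Physics-Informed Deep Inverse Operator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-Informed Deep Inverse Operator Networks (PI-DIONs) recover the solution
of a partial differential equation, together with an unknown source or
coefficient, from partial measurements. Their main guarantee, due to Cho and Son,
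says that if the inverse problem is stable, then a small training loss gives a
small error on most unseen inputs. We derive this conclusion, with the same
constants, from one elementary exponential inequality. The complete proof takes
about a page. The statement needs a correction: the published grid sizes do not
depend on the model class, and a counterexample shows that they must. Our
corrected condition asks for about $\epsilon^{-3/2}$ times the metric entropy in
samples and grid points. For a fixed Lipschitz architecture and small $\epsilon$,
the published grid sizes, of order $\epsilon^{-2}$, exceed this requirement, and
the published statement follows.
\end{abstract}

\section{Introduction}

Operator learning replaces the repeated numerical solution of a partial
differential equation (PDE) by one trained map between function spaces
\citep{lu2021}. When the loss consists of residuals of the equation, no labels
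are needed \citep{wang2021}. \citet{cho2025} brought this approach to inverse
problems with PI-DIONs. Since the unknown is never observed in training, one
needs a theorem that turns a small residual, on finitely many inputs and grid
points, into a small error on a new input. This is their Theorem~3.

Their argument follows \citet{baxter2000}. It introduces a semi-discrete loss,
runs a symmetrization and covering argument twice, and passes through six lemmas,
three propositions and two intermediate theorems. We know of no other proof of
the result. Related covering-number bounds for operator networks were given by
\citet{lanthaler2022} and \citet{deryck2022}. The particular difficulty here is
that all inputs share one random grid, so the terms of the loss are dependent.

The ideas we use come from statistics and learning theory. Ghost samples go back
to \citet{vapnik1971}. Writing a dependent sum as an average of independent sums
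is due to \citet{hoeffding1963}; see \citet{clemencon2016} for its use in uniform
bounds. Comparing the empirical loss with a multiple of the expected loss is the
method of shifted and offset processes \citep{wegkamp2003,lecue2012,liang2015}.
The arguments closest to ours, both for a single independent sample, are those of
\citet{zhivotovskiy2016}, who combine shifted symmetrization with covering, and
\citet{portier2026}, who symmetrizes by Jensen's inequality inside an exponential
moment. We combine these ideas so that inputs and grid points are handled in one
step. Our contributions are the following.

\begin{itemize}
\item We prove the conclusion of Theorem~3 of \citet{cho2025}, uniformly in the
network parameters, for their sampling scheme and their covering numbers. The
proof has one lemma and uses only the inequalities of Jensen and Markov and
$\cosh y\le e^{y^2/2}$.
\item We show that the theorem is false under the sample sizes as published, so
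that a change of hypothesis cannot be avoided.
\item We show that the published grid sizes do suffice when the entropy of the
model class is at most a constant times $\epsilon^{-1/2}$.
\end{itemize}

\section{PI-DIONs and their loss function}

Consider an equation $\cN(u,s)=0$ in a bounded domain $\Omega$, with $\cB(u)=0$
on $\partial\Omega$. The solution $u$ belongs to a set $\cU$ with a probability
measure $\mu$. It determines the unknown $s$ and is observed on
$\Omega_m\subset\overline\Omega$. A PI-DION has two branch networks and a trunk
network, whose parameters we collect in $w=(\eta,\zeta,\theta)\in W$. It maps
$u|_{\Omega_m}$ to a pair of functions $(u_w,s_w)$, with error
\[
e_w(u)=\|u_w-u\|_{L^2(\Omega)}+\|s_w-s\|_{L^2(\Omega)}.
\]

Put $(D_1,D_2,D_3)=(\Omega_m,\Omega,\partial\Omega)$, and let $\pi_j$ be the
uniform probability measure on $D_j$. The three squared residuals are the
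following functions of $(u,x)\in\cU\times D_j$:
\[
h_{1,w}=|D_1|\,[u_w(x)-u(x)]^2,\quad
h_{2,w}=|D_2|\,[\cN(u_w,s_w)(x)]^2,\quad
h_{3,w}=|D_3|\,[\cB(u_w)(x)]^2 .
\]
As in the appendix of \citet{cho2025}, we include the volume factors and assume
$|u|,|u_w|\le R$, $|\cN(u_w,s_w)|\le R_\cN$ and $|\cB(u_w)|\le R_\cB$ on the
respective domains. Hence $0\le h_{j,w}\le B_j$, where
\[
B_1=4R^2|\Omega_m|,\qquad B_2=R_\cN^2|\Omega|,\qquad B_3=R_\cB^2|\partial\Omega| .
\]

The training set consists of $N$ inputs $u_i\sim\mu$ and of $m_j$ points
$x_{j,k}\sim\pi_j$, all independent, where $(m_1,m_2,m_3)=(L,K,M)$. Every input
is evaluated at the same points. The training loss
$\cL=\cL_{data}+\cL_{physics}$ and the continuous loss of one input are
\[
\cL(w)=\sum_{j=1}^3\frac1{Nm_j}\sum_{i=1}^N\sum_{k=1}^{m_j}h_{j,w}(u_i,x_{j,k}),
\qquad
\ell_w(u)=\sum_{j=1}^3\int h_{j,w}(u,x)\,d\pi_j(x).
\]
As usual, all functions and suprema that occur are assumed measurable.

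\section{From single-instance stability to operator learning}

We first state the stability hypothesis. We then give the exponential inequality
and the main theorem, and finally return to the published sample sizes.

\subsection{Stability for a single instance}

We assume that, for some nondecreasing function $\omega$,
\begin{equation}\label{eq:stab}
e_w(u)\le\omega\big(\ell_w(u)\big)\qquad\text{for all }w\in W,\ u\in\cU .
\end{equation}
\citet{cho2025} take such an estimate as their input from PDE theory, and the
last step of their proof uses it with $\omega(r)=r$. A general $\omega$ costs
nothing and suits their benchmarks better.

\paragraph{Reaction-diffusion equation.} The estimate that they quote from
\citet{zhang2023a} bounds the error by Sobolev norms of the residuals. It has the
form \eqref{eq:stab} with $\omega(r)=c\sqrt r$ once the corresponding derivatives
are included in the loss (see Remark~\ref{rem:general}).

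\paragraph{Helmholtz equation.} The conditional estimate that they derive from
\citet{zhang2023b} has the form \eqref{eq:stab} with $\omega(r)=cr^\kappa+c'$,
the source error being measured on subdomains.

\subsection{Stability for unseen inputs}

We measure complexity as in Definitions~1 and~2 of \citet{cho2025}.

\begin{definition}
Let $\cH$ be a class of functions on $\cU\times D$. Its covering number
$C(\cH,\rho,N,m)$ is the least $C$ with the following property. For all
$u_1,\dots,u_N\in\cU$ and $x_1,\dots,x_{2m}\in D$, there is a set $G\subset\cH$
with $|G|\le C$ such that each $h\in\cH$ has some $g\in G$ with
\[
\frac1{2Nm}\sum_{i=1}^N\sum_{k=1}^{2m}|h(u_i,x_k)-g(u_i,x_k)|\le\rho .
\]
\end{definition}

\begin{lemma}\label{lem}
Let $\cH$ be a class of functions $\cU\times D\to[0,B]$, and let
$C=C(\cH,\rho,N,m)$. Let $u_1,\dots,u_N\sim\mu$ and $x_1,\dots,x_m\sim\pi$ be
independent. For $0<\gamma\le1$, put $n=\min(N,m)$ and
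\[
\Delta=\sup_{h\in\cH}\Big[(1-\gamma)\iint h\,d\mu\,d\pi
-\frac1{Nm}\sum_{i,k}h(u_i,x_k)\Big].
\]
Then $\E\exp\big(\frac{\gamma n}{B}(\Delta-4\rho)\big)\le C^2$.
\end{lemma}

The factor $1-\gamma$ gives each term a negative drift that pays for its
variance, so each term has exponential moment at most one. Terms in distinct rows
and columns of the $N\times m$ array are independent, and the array is an average
of its diagonals. Taking $\gamma=\sqrt\epsilon$ and applying Markov's inequality
gives the main theorem. The proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm}
Assume \eqref{eq:stab}. Let $\epsilon,\delta\in(0,1]$ and
$C_j=C(\{h_{j,w}\}_{w\in W},\epsilon/16,N,m_j)$. Suppose that
\begin{equation}\label{eq:size}
\min(N,m_j)\ge\frac{12B_j}{\epsilon^{3/2}}\log\frac{2C_j^2}{\delta},
\qquad j=1,2,3 .
\end{equation}
\begin{enumerate}
\item[(a)] With probability at least $1-2\delta$ over the training set, every
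$w\in W$ satisfies
\[
\mu\big\{u: e_w(u)\le\omega(\sqrt\epsilon)\big\}
\ge1-2\sqrt\epsilon-\frac{\cL(w)}{\sqrt\epsilon}.
\]
\item[(b)] If $\hat w$ is any function of the training set and $u\sim\mu$ is an
independent input, then
\[
\PP\big(e_{\hat w}(u)\le\omega(\sqrt\epsilon)\big)
\ge1-2\sqrt\epsilon-\frac{\E\,\cL(\hat w)}{\sqrt\epsilon}.
\]
\end{enumerate}
\end{theorem}

Both bounds are trivial for $\epsilon\ge1/4$, so the restriction $\epsilon\le1$
loses nothing.

\begin{remark}\label{rem:general}
The proof uses only \eqref{eq:stab} and $0\le h_{j,w}\le B_j$. It therefore
allows other error norms and arbitrary positive loss weights. For a loss with $J$
terms, replace $\epsilon/16$, $12$ and $2C_j^2$ by $3\epsilon/(16J)$, $4J$ and
$JC_j^2$.
\end{remark}

\subsection{The published sample sizes}

In our notation, Theorem~3 of \citet{cho2025} assumes
\begin{equation}\label{eq:pub}
\begin{gathered}
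N\ge8\log_2\frac{\max(8N_c,16N_\cN,16N_\cB)}{\delta},\\
L\ge\frac{16B_1^2\log2}{\epsilon^2},\qquad
K\ge\frac{64B_2^2\log2}{\epsilon^2},\qquad
M\ge\frac{64B_3^2\log2}{\epsilon^2}.
\end{gathered}
\end{equation}
Here $N_c,N_\cN,N_\cB$ are unspecified functions of $\epsilon$ in the statement,
and covering numbers in the proof. The conclusion is that
$e_w(u)\le\sqrt\epsilon$ with probability at least
\begin{equation}\label{eq:prob}
(1-2\delta)\big(1-2\sqrt\epsilon-\cL/\sqrt\epsilon\big).
\end{equation}
Since $\cL$ is random, this can be read in two ways. In the \emph{two-level
reading}, which their proof follows, the first factor refers to the training set
and the second to the new input. In the \emph{joint reading}, the probability
refers to both, and $\cL$ stands for its expectation or a deterministic upper
bound. For $\omega(r)=r$, Theorem~\ref{thm}(a) is exactly the first conclusion.
Part (b) is the second, without the factor $1-2\delta$.

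Section~\ref{sec:ex} shows that \eqref{eq:pub} alone implies neither. It implies
both if the model class is not too large.

\begin{corollary}\label{cor}
Assume \eqref{eq:stab} with $\omega(r)=r$, and let $C_j\le\bar C(\epsilon)$ for
all $j$ and all sample sizes. Let $0<\epsilon\le1$ and $0<\delta<1/2$. Suppose
that \eqref{eq:pub} holds with
$\log_2N_c=\log_2N_\cN=\log_2N_\cB=2\max_jB_j^2/\epsilon^2$, and put
$H=0.9\min_jB_j/\sqrt\epsilon$. If $\log(2\bar C^2)\le H$, the published
conclusion holds in the joint reading. If $\log(2\bar C^2/\delta)\le H$, it holds
in the two-level reading as well.
\end{corollary}

Suppose, for example, that $W$ is a fixed bounded subset of $\mathbb R^p$ and
that $h_{j,w}(u,x)$ is Lipschitz in $w$, uniformly in $(u,x)$. A net of $W$ gives
$\log\bar C(\epsilon)=O(p\log(1/\epsilon))$. For each $\delta$, both conditions
of the corollary then hold for all small $\epsilon$. If the architecture grows
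with the grid, for instance through the number of sensors, then $C_j$ may grow
too, and one should check \eqref{eq:size} directly.

\section{Counterexamples}\label{sec:ex}

All three examples use the reaction-diffusion benchmark of \citet{cho2025}:
$\cN(u,s)=\partial_tu+\partial_x^2u-s(x)$ for $(x,t)\in(0,1)^2$, with $u=0$ at
$x=0,1$ and measurements on the boundary of the square.

\subsection{Grid size: Dependence on the model class}

Let $\cU=\{0\}$, so that $s=0$, and take $R=R_\cB=1$ and $R_\cN=2$. Fix
$\epsilon<1/9$, $\delta<1/2$ and any $L,K,M$ satisfying \eqref{eq:pub}. Choose an
integer $q\ge2\pi/\sqrt\epsilon$ and consider the networks with one sine neuron
\[
u_w=0,\qquad s_w(x)=2\sin(\pi wx),\qquad w\in W=\{1,\dots,q^K\}.
\]
Here $e_w=\sqrt2\le2=\ell_w$, so \eqref{eq:stab} holds with $\omega(r)=r$. All
covering numbers are at most $q^K$.

Let $x_1,\dots,x_K$ be the spatial coordinates of the interior grid points. Among
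the $q^K+1$ vectors $(vx_k\bmod1)_{k\le K}$ with $v=0,\dots,q^K$, two lie in the
same cube of side $1/q$. The difference $\hat w\in W$ of their indices has every
$\hat wx_k$ within $1/q$ of an integer. Thus
$|s_{\hat w}(x_k)|\le2\pi/q\le\sqrt\epsilon$, and $\cL(\hat w)\le\epsilon$ for
every training set. The bound \eqref{eq:prob} is then at least
$(1-2\delta)(1-3\sqrt\epsilon)>0$, while the error is always
$\sqrt2>\sqrt\epsilon$.

This holds for every $N$. The published statement therefore fails in both
readings, whatever finite values $N_c,N_\cN,N_\cB$ are given. The discrepancy can
be traced to Lemma~3 of \citet{cho2025}, whose exponent contains $NL$ although a
shared grid provides only $L$ independent swaps.

\subsection{Number of inputs: Dependence on the accuracy}

Take the single network $u_w=s_w=0$, so that all covering numbers equal one. Let
$\delta<1/4$ and $N=\lceil8\log_2(16/\delta)\rceil$. Let $\mu$ give mass $1/(2N)$
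to $u^*=8\sin(\pi x)$, whose source is $-\pi^2u^*$, and the remaining mass to $0$.
Since $e_w(u^*)=8(1+\pi^2)/\sqrt2\le64=\ell_w(u^*)$, \eqref{eq:stab} holds with
$\omega(r)=r$. With probability at least $1/2$, the training set misses $u^*$ and
$\cL=0$. Yet the success probability is $1-1/(2N)$, which is below
$1-2\sqrt\epsilon$ for small $\epsilon$. So in the two-level reading, the
constants in \eqref{eq:pub} cannot be the covering numbers themselves.

\subsection{Error bound: Dependence on the modulus of stability}

Take $\cU=\{0\}$ and the single network $u_w=0$, $s_w\equiv2\sqrt\epsilon$. For
all sample sizes, $\cL=4\epsilon$ and $e_w=2\sqrt\epsilon$, while
\eqref{eq:prob} is positive for $\epsilon<1/36$ and $\delta<1/2$. Thus
$\omega(r)=r$ is a real hypothesis, which this benchmark does not satisfy
automatically. Without it, the error bound $\sqrt\epsilon$ can fail.

\section{Discussion}

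The stability guarantee for PI-DIONs needs only a one-sided comparison of the
expected and empirical losses, and it tolerates a relative error
$\sqrt\epsilon$ in that comparison. Proving just this removes the semi-discrete
loss, the second symmetrization and the separate concentration estimates. It also
lowers the power of $1/\epsilon$ in the grid sizes from $2$ to $3/2$. We have not
proved the theorem under \eqref{eq:pub} alone, because it is false there. Like
the original, our result takes single-instance stability as given and does not
address whether training finds a small loss.

\section{Reproducibility Statement}

No computation is used. The counterexamples are verified in
Section~\ref{sec:ex}, and Appendix~\ref{app} proves Lemma~\ref{lem},
Theorem~\ref{thm} and Corollary~\ref{cor} without using any result of the cited
papers.

\begin{thebibliography}{99}

\bibitem[Baxter(2000)]{baxter2000}
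J.~Baxter. A model of inductive bias learning.
\emph{Journal of Artificial Intelligence Research}, 12, 2000.

\bibitem[Cho and Son(2025)]{cho2025}
S.~W. Cho and H.~Son. Physics-informed deep inverse operator networks for solving
PDE inverse problems. \emph{ICLR}, 2025. arXiv:2412.03161.

\bibitem[Cl\'emen\c{c}on et~al.(2016)]{clemencon2016}
S.~Cl\'emen\c{c}on, A.~Bellet, and I.~Colin. Scaling-up empirical risk
minimization: Optimization of incomplete $U$-statistics.
\emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1501.02629.

\bibitem[De~Ryck and Mishra(2022)]{deryck2022}
T.~De~Ryck and S.~Mishra. Generic bounds on the approximation error for
physics-informed (and) operator learning. arXiv:2205.11393, 2022.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

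\bibitem[Lanthaler et~al.(2022)]{lanthaler2022}
S.~Lanthaler, S.~Mishra, and G.~E. Karniadakis. Error estimates for DeepONets: A
deep learning framework in infinite dimensions.
\emph{Transactions of Mathematics and Its Applications}, 6, 2022.
arXiv:2102.09618.

\bibitem[Lecu\'e and Mitchell(2012)]{lecue2012}
G.~Lecu\'e and C.~Mitchell. Oracle inequalities for cross-validation type
procedures. \emph{Electronic Journal of Statistics}, 6, 2012.

\bibitem[Liang et~al.(2015)]{liang2015}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization
through offset Rademacher complexity. \emph{COLT}, 2015.

\bibitem[Lu et~al.(2021)]{lu2021}
L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis. Learning nonlinear
operators via DeepONet based on the universal approximation theorem of operators.
\emph{Nature Machine Intelligence}, 3, 2021.

\bibitem[Portier(2026)]{portier2026}
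F.~Portier. A uniform relative deviation inequality for VC-subgraph classes.
arXiv:2607.11719, 2026.

\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative
frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16, 1971.

\bibitem[Wang et~al.(2021)]{wang2021}
S.~Wang, H.~Wang, and P.~Perdikaris. Learning the solution operator of parametric
partial differential equations with physics-informed DeepONets.
arXiv:2103.10974, 2021.

\bibitem[Wegkamp(2003)]{wegkamp2003}
M.~Wegkamp. Model selection in nonparametric regression.
\emph{Annals of Statistics}, 31, 2003.

\bibitem[Zhang and Liu(2023)]{zhang2023b}
H.~Zhang and J.~Liu. On the recovery of internal source for an elliptic system by
neural network approximation.
\emph{Journal of Inverse and Ill-posed Problems}, 2023.

\bibitem[Zhang et~al.(2023)]{zhang2023a}
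M.~Zhang, Q.~Li, and J.~Liu. On stability and regularization for data-driven
solution of parabolic inverse source problems.
\emph{Journal of Computational Physics}, 474, 2023.

\bibitem[Zhivotovskiy and Hanneke(2016)]{zhivotovskiy2016}
N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: Beyond local
Rademacher complexities. arXiv:1606.00922, 2016.

\end{thebibliography}

\appendix
\section{Proofs of the results}\label{app}

\subsection{Proof of Lemma \ref{lem}}

Dividing $h$ and $\rho$ by $B$, we may assume $B=1$. Draw $u_i^+,u_i^-\sim\mu$,
$x_k^+,x_k^-\sim\pi$ and fair signs $\sigma_i,\tau_k$, all independent. Use the
$u_i^{\sigma_i}$ and $x_k^{\tau_k}$ as the training set. The unused points form
an independent copy of it. Put
\[
Y_{ik}(h)=(1-\gamma)\,h(u_i^{-\sigma_i},x_k^{-\tau_k})
-h(u_i^{\sigma_i},x_k^{\tau_k}),
\qquad
Y(h)=\frac1{Nm}\sum_{i,k}Y_{ik}(h).
\]
Then $\Delta=\sup_h\E[Y(h)\mid\text{training set}]$, so Jensen's inequality gives
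\begin{equation}\label{eq:jensen}
\E\,e^{\gamma n\Delta}\le\E\sup_{h}e^{\gamma nY(h)} .
\end{equation}

Fix all the $u_i^\pm$ and $x_k^\pm$. From now on only the signs are random, and
each $h$ is a $2N\times2m$ array. Cover the rows $u_i^+$ and the rows $u_i^-$
separately. This gives at most $C^2$ arrays $g$, with entries in $[0,1]$ and not
depending on the signs, such that each $h$ is within $\ell^1$ distance $4Nm\rho$
of one of them. Every entry has a coefficient of absolute value at most $1/(Nm)$
in $Y$, so $Y(h)\le Y(g)+4\rho$ for that $g$. Hence
$\sup_he^{\gamma nY(h)}\le e^{4\gamma n\rho}\sum_ge^{\gamma nY(g)}$. By
\eqref{eq:jensen}, it remains to show that $\E\,e^{\gamma nY(g)}\le1$ for each
$g$, which we now drop from the notation.

Write $Y_{ik}=(1-\gamma)a-b$ with $a,b\in[0,1]$. Reversing both $\sigma_i$ and
$\tau_k$ exchanges $a$ and $b$. Averaging over this reversal gives
\[
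\E\,e^{\gamma Y_{ik}}
=\E\Big[e^{-\gamma^2(a+b)/2}\cosh\big(\gamma(1-\tfrac\gamma2)(a-b)\big)\Big]\le1,
\]
because $\cosh y\le e^{y^2/2}$ and $(a-b)^2\le a+b$.

Finally, let $S_{ik}=\sum_{r=1}^nY_{i+r,k+r}$, with the indices taken modulo $N$
and $m$ respectively. Since $n\le N$ and $n\le m$, its terms depend on disjoint
pairs of signs. They are therefore independent, and $\E\,e^{\gamma S_{ik}}\le1$.
The average of the $S_{ik}$ over all $(i,k)$ is $nY$, so convexity gives
$\E\,e^{\gamma nY}\le1$. \qed

\subsection{Proof of Theorem \ref{thm}}

Apply Lemma~\ref{lem} to each class $\{h_{j,w}\}_{w\in W}$ with
$\gamma=\sqrt\epsilon$ and $\rho=\epsilon/16$, and call the supremum $\Delta_j$.
By \eqref{eq:size},
\[
\E\,e^{\lambda_j(\Delta_j-\epsilon/4)}\le C_j^2,
\qquad\text{where}\quad
\lambda_j=\frac{\gamma\min(N,m_j)}{B_j}
\ge\frac{12}{\epsilon}\log\frac{2C_j^2}{\delta}.
\]
Since $\epsilon/3=\epsilon/4+\epsilon/12$, Markov's inequality gives
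$\PP(\Delta_j>\epsilon/3)\le\delta/2$, and Jensen's inequality gives
$\E\Delta_j\le\epsilon/3$. So $Z=\Delta_1+\Delta_2+\Delta_3$ satisfies
$\PP(Z>\epsilon)\le2\delta$ and $\E Z\le\epsilon$.

Let $\beta_w=\mu\{u:e_w(u)>\omega(\gamma)\}$. By \eqref{eq:stab},
$\ell_w>\gamma$ on this set. Hence, for every $w$,
\[
\gamma\beta_w-\gamma^2\le(1-\gamma)\gamma\beta_w
\le(1-\gamma)\int\ell_w\,d\mu\le\cL(w)+Z ,
\]
that is, $\beta_w\le\sqrt\epsilon+(\cL(w)+Z)/\sqrt\epsilon$. On the event
$Z\le\epsilon$ this gives (a). Putting $w=\hat w$ and taking expectations gives
(b). \qed

\subsection{Proof of Corollary \ref{cor}}

Since $16\log2>11$, the conditions \eqref{eq:pub} give
$\min(N,m_j)\ge11B_j^2/\epsilon^2\ge12B_j\epsilon^{-3/2}H$. If
$\log(2\bar C^2)\le H$, then \eqref{eq:size} holds with $1$ in place of $\delta$,
and Theorem~\ref{thm}(b) gives the joint reading. If
$\log(2\bar C^2/\delta)\le H$, then \eqref{eq:size} holds as stated, and
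Theorem~\ref{thm}(a) gives the two-level reading. \qed

\end{document}
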